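# Incremental Networks With Random Hidden Nodes and Output Feedback: Dimension-Free Approximation of Implicitly Defined Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks with random hidden nodes are universal approximators, but they can need exponentially many nodes for simple targets. This is usually taken to mean that hidden nodes must be tuned. We show that one additional random connection per node changes the picture. In the incremental construction of Huang, Chen, and Siew, let each new node also receive the current network output, and keep the closed-form rule for the output weights. For every bounded nonconstant activation function and every input distribution, the squared error is then $O(1/n)$ on the solutions of strongly monotone polynomial equations. The constant depends only on the activation and on the degree and coefficients of the equation. More generally, we characterize the targets that are reached from every initial state with polynomially many nodes at polynomial precision. This class is the same for sigmoidal, threshold, Gaussian, and sine nodes, and it can be learned from noisy samples in polynomial time. Finally, an explicit rational function is approximated with $O(d^6/\epsilon)$ untuned nodes, while every fully tuned single-hidden-layer network of subexponential total output weight has constant error.**

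***Index Terms*—Cascade network, depth separation, implicit function, incremental extreme learning machine, random hidden nodes, universal approximation.**

## I. Introduction

Huang, Chen, and Siew [1] proposed to build a single-hidden-layer feedforward network (SLFN) by drawing one random node $g_n(\mathbf x)=g(\mathbf a_n\cdot\mathbf x+b_n)$ at a time and setting

$$f_n=f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle f-f_{n-1},g_n\rangle}{\|g_n\|^2},\tag{1}$$

where $f$ is the target. No hidden node is tuned and no weight is revisited. Their aim was to show that learning does not require tuning.

Later work showed that this can be very expensive. Barron [2] proved that any basis chosen independently of the target suffers from the curse of dimensionality on a class where tuned SLFNs have squared error $O(1/n)$. Yehudai and Shamir [3] proved that random features cannot efficiently approximate even a single ReLU neuron. The dimension-free guarantees for random nodes concern targets that are already averages of such nodes with coefficients of moderate size [4].

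The construction (1) has a resource that batch training lacks. Since the weights are frozen, $f_{n-1}$ is a finished signal when the $n$th node is created, and the node can be connected to it. This paper studies the network

$$g_n(\mathbf x)=g\big(\mathbf a_n\cdot\mathbf x+\mathbf c_n\cdot f_{n-1}(\mathbf x)+b_n\big),\qquad f_n=\Pi\big(f_{n-1}+\beta_ng_n\big).\tag{2}$$

Here $\beta_n$ is still given by (1), and $\Pi$ clips the output to the known range of the target. The parameters $(\mathbf a_n,\mathbf c_n,b_n)$ are random and independent of the target. The network remains feedforward.

We prove that the speed of (2) is governed by the complexity of an *equation* that $f$ solves. It suffices that some average of random nodes $\Psi(\mathbf x,\mathbf y)$ points from each wrong answer $\mathbf y$ toward $f(\mathbf x)$. The algorithm never sees or estimates $\Psi$. The main results are as follows.

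1. The error is bounded above, and for the worst initial state also below, in terms of the best such $\Psi$ (Theorem II.1).
2. Solutions of strongly monotone polynomial equations and variational inequalities are approximated at the optimal dimension-free rate $1/n$ (Theorem II.2 and Corollary II.1).
3. The class of efficiently approximable targets is the same for all common bounded activations. For one output, it is described by the separability of the level sets of $f$ (Theorem II.3).
4. The guarantees persist on a finite noisy training set (Theorem III.1).
5. The untuned network (2) can be exponentially more efficient than every tuned SLFN, already at constant accuracy (Theorem IV.1).

Connecting new nodes to earlier ones goes back to Fahlman and Lebiere [5] and Littmann and Ritter [6], whose nodes are tuned. Didisheim *et al.* [7] observed in simulations that stacked random feature regressions can learn a single neuron, and Zozoulenko *et al.* [8] built residual random networks by boosting. The closest theoretical results are discussed in Remarks 3 and 4.

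Section II develops the approximation theory. Section III treats finite training sets. Section IV compares the network with tuned SLFNs, and Section V concludes.

## II. Approximation Capability of Incremental Networks With Output Feedback

Let $X$ be the closed unit ball of $\mathbf R^d$ and $\rho$ any Borel probability measure on $X$. Let $Y$ be a nonempty closed convex subset of the unit ball of $\mathbf R^m$, and let $\Pi$ be the nearest-point projection onto $Y$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\rho)$ norm. The target $f$ and the initial state $f_0$, normally a constant, are Borel maps from $X$ to $Y$. The residual is $e_n=f-f_n$, and (1) is read componentwise.

An *activation function* is any Borel function $g:R\to[-1,1]$ that is not almost everywhere constant. The letter $C$ denotes constants that depend only on $g$ and, where one occurs, on a degree $k$. They never depend on $d$, $m$, $\rho$, or $f$.

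*Definition II.1:* A random node has parameter $\theta=(\sigma_1,\sigma_2,\xi_1,\xi_2,b)$ with independent entries. The numbers $\sigma_1,\sigma_2,b$ are standard Cauchy, and $\xi_1\in\mathbf R^d$, $\xi_2\in\mathbf R^m$ are standard Gaussian. Its weights are $\mathbf a=\sigma_1\xi_1$ and $\mathbf c=\sigma_2\xi_2$. We put $\mathbf w=(\mathbf a,\mathbf c)$, $\mathbf z=(\mathbf x,\mathbf y)$, and $g_\theta(\mathbf z)=g(\mathbf w\cdot\mathbf z+b)$. The nodes in (2) use independent copies $\theta_1,\theta_2,\ldots$ of $\theta$.

Thus the sampling law has no scale for the user to choose.

*Definition II.2:* Let $1/\tau$ be a positive integer. The rule with *precision* $\tau$ sets a component of $\beta_n$ to zero if its numerator in (1) has absolute value less than $\tau$. Otherwise it rounds that component toward zero into $\tau\mathbf Z\cap[-2,2]$. Precision $\tau=0$ means the exact rule, with $\beta_n=0$ if $\|g_n\|=0$. The exact rule is used unless a precision is mentioned.

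*Definition II.3:* The *defect* of a function $\Psi:X\times Y\to\mathbf R^m$ is

$$\Delta(\Psi)=\int_X\ \sup_{\mathbf y\in Y}\Big\{|f(\mathbf x)-\mathbf y|^2-(f(\mathbf x)-\mathbf y)\cdot\Psi(\mathbf x,\mathbf y)\Big\}\,d\rho(\mathbf x)\ \ge 0.\tag{3}$$

For $R>0$, let $A_{\mathcal G}(R)$, $A_{\mathcal F}(R)$, and $A_{\mathcal S}(R)$ be the infima of $\Delta$ over the following classes.

- $\mathcal G(R)$ consists of the functions $\Psi_u(\mathbf z)=\mathbb E[u(\theta)g_\theta(\mathbf z)]$, with $u$ taking values in $\mathbf R^m$ and $\mathbb E|u|^2\le R^2$.
- $\mathcal F(R)$ consists of the functions $\operatorname{Re}\mathbb E[u\,e^{i\mathbf w\cdot\mathbf z}]$, with $u=u(\sigma,\xi)$ taking values in $\mathbf C^m$ and $\mathbb E|u|^2\le R^2$.
- For $m=1$, $\mathcal S(R)$ consists of the functions whose sections are $\Psi(\mathbf x,y)=\operatorname{Re}\mathbb E[u_y(\mathbf a)e^{i\mathbf a\cdot\mathbf x}]$, with $\mathbb E|u_y|^2\le R^2$ for each $y$. No regularity in $y$ is required.

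All these functions are bounded by $R$ and continuous in $\mathbf x$. Members of $\mathcal G(R)$ are jointly continuous even if $g$ is not, because $b$ has a density and translation is continuous in $L^2_{\rm loc}$. The supremum in (3) is lower semicontinuous in $(\mathbf x,f(\mathbf x))$ and hence measurable. We also have

$$|\Delta(\Psi)-\Delta(\Phi)|\le2\sup_{X\times Y}|\Psi-\Phi|.\tag{4}$$

### A. Necessary Lemmas

For a Borel map $F:X\to Y$, put

$$\Gamma_F(\theta)=\int_X(f-F)(\mathbf x)\,g_\theta(\mathbf x,F(\mathbf x))\,d\rho,\qquad\gamma(F)=\big(\mathbb E|\Gamma_F(\theta)|^2\big)^{1/2}.$$

*Lemma II.1:* At any precision $\tau\ge0$,

$$\|e_{n-1}\|^2-\|e_n\|^2\ge\max\big\{0,\ |\Gamma_{f_{n-1}}(\theta_n)|^2-m\tau^2\big\}.$$

*Proof:* Since $f$ takes values in $Y$, applying $\Pi$ does not increase the error. Consider one component, with numerator $r$; by symmetry let $0\le r\le2$. If $r=0$ or $r<\tau$, its weight is zero. Otherwise let $s=\|g_n\|^2\in(0,1]$. A weight $\beta$ lowers the squared error by $2\beta r-\beta^2s$, which increases on $[0,r/s]$. The weight used lies in $[r-\tau,r/s]$, so the decrease is at least $2(r-\tau)r-(r-\tau)^2=r^2-\tau^2$. Now sum over the components. ∎

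*Lemma II.2:* For every $R>0$,

$$\sup_F\big\{\|f-F\|^2-R\gamma(F)\big\}\le A_{\mathcal G}(R),\tag{5}$$

with equality if $\rho$ has no atoms.

*Proof:* Let $U=\{u:\mathbb E|u|^2\le R^2\}$. By Fubini's theorem,

$$J(F,u):=\|f-F\|^2-\mathbb E[u\cdot\Gamma_F]=\int_X\big\{|f-F|^2-(f-F)\cdot\Psi_u(\mathbf x,F)\big\}d\rho.$$

Hence $\|f-F\|^2-R\gamma(F)\le J(F,u)\le\Delta(\Psi_u)$ for $u\in U$, which gives (5).

Now let $\rho$ have no atoms and let $\alpha<A_{\mathcal G}(R)$. For fixed $u$, choose $F(\mathbf x)$ to be the best of the first $j$ points of a dense sequence in $Y$. Letting $j\to\infty$ shows that $\sup_FJ(F,u)=\Delta(\Psi_u)>\alpha$. Therefore the weakly open sets $\{u:J(F,u)>\alpha\}$ cover the weakly compact set $U$. Let $F_1,\ldots,F_r$ give a finite subcover.

The image of $U$ under $u\mapsto(J(F_i,u))_{i\le r}$ is compact, convex, and disjoint from $(-\infty,\alpha]^r$. Strict separation gives a probability vector $(p_i)$ with $\min_{u\in U}\sum_ip_iJ(F_i,u)>\alpha$. That is,

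$$\sum_ip_i\|f-F_i\|^2-R\,\Big(\mathbb E\Big|\sum_ip_i\Gamma_{F_i}\Big|^2\Big)^{1/2}>\alpha.\tag{6}$$

Divide $X$ into $M$ sets of measure $1/M$. Independently on each set, let $F=F_i$ with probability $p_i$. Then $\Gamma_F$ is a sum of $M$ independent elements of $L^2(\theta)$, each of norm at most $2/M$, and its mean is $\sum_ip_i\Gamma_{F_i}$. So the mean of $\|f-F\|^2-R\gamma(F)$ is at least the left side of (6) minus $2R/\sqrt M$. For large $M$, some $F$ gives a value above $\alpha$. ∎

For a polynomial map $P(\mathbf z)=\sum_\alpha p_\alpha\mathbf z^\alpha$, write $|P|^2=\sum_\alpha|p_\alpha|^2$. We need to represent $P$ only up to a positive factor, and this can be done exactly.

*Lemma II.3:* For every $k$ there is a function $\omega:X\times Y\to[1,2]$ such that $\omega P\in\mathcal G(C|P|)$ for all polynomial maps $P:\mathbf R^{d+m}\to\mathbf R^m$ of degree at most $k$.

*Proof:* Since $g$ is bounded and nonconstant, it is not a polynomial, so its $k$th distributional derivative is nonzero. Choose $q\in C_c^\infty(R)$ such that $G(t)=\int g(t+b)q(b)\,db$ satisfies $G^{(k)}(0)=3/2$. Each derivative of $G$ is bounded, and

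$$G^{(j)}(t)=\mathbb E[q_j(b)g(t+b)],\qquad q_j(b)=(-1)^j\pi(1+b^2)q^{(j)}(b).$$

Choose $0<s\le1$ with $3s\sup|G^{(k+1)}|\le1/2$, and let $S$ be the event $\sigma_1,\sigma_2\in[s,2s]$. Since $\mathbb E[\,|\mathbf w\cdot\mathbf z|\mid S]\le3s$, the function $\omega(\mathbf z)=\mathbb E[G^{(k)}(\mathbf w\cdot\mathbf z)\mid S]$ takes values in $[1,2]$.

Let $H_\alpha$ be the product Hermite polynomials in $\xi=(\xi_1,\xi_2)$. They are orthogonal, with $\mathbb EH_\alpha^2=\alpha!$. Write $\sigma^\alpha=\sigma_1^{j}\sigma_2^{l}$ when $\mathbf z^\alpha$ has degree $j$ in $\mathbf x$ and degree $l$ in $\mathbf y$. Gaussian integration by parts gives

$$\mathbb E_\xi\big[H_\alpha(\xi)G^{(k-|\alpha|)}(\mathbf w\cdot\mathbf z)\big]=\sigma^\alpha\mathbf z^\alpha\,\mathbb E_\xi G^{(k)}(\mathbf w\cdot\mathbf z).$$

Therefore $\Psi_u=\omega P$ for

$$u=\frac{1_S}{\Pr(S)}\sum_\alpha\frac{p_\alpha}{\sigma^\alpha}H_\alpha(\xi)\,q_{k-|\alpha|}(b).$$

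By orthogonality, $\mathbb E|u|^2\le\Pr(S)^{-1}s^{-2k}k!\,\max_{j\le k}\sup|q_j|^2\,|P|^2$. ∎

The next lemma shows that every activation function can imitate a sinusoid at polynomial cost.

*Lemma II.4:* There is a compact interval $I$, not containing $0$ and depending only on $g$, with the following property. For each $0<\eta\le1$ there are $\lambda\in I$ and $q:R\to\mathbf C$ such that $\mathbb E|q(b)|^2\le C\eta^{-6}$ and

$$\big|\mathbb E[q(b)g(t+b)]-e^{i\lambda t}\big|\le\eta(1+t^2)\qquad\text{for all }t\in R.$$

*Proof:* The Fourier transform $\hat g$ is not supported in $\{0\}$, since $g$ is not a polynomial. So $\langle\hat g,\psi\rangle\ne0$ for some smooth $\psi$ supported in a compact interval $I\not\ni0$. Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi(0)=1$. For $L\ge1$, define

$$V(\lambda,t)=\int g(b)\,\phi\Big(\frac{b-t}L\Big)e^{-i\lambda b}\,db,\qquad D(\lambda)=\int\frac{|\partial_tV(\lambda,t)|^2}{1+t^2}\,dt.$$

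As $L\to\infty$, $\int V(\lambda,0)\psi(\lambda)\,d\lambda\to\langle\hat g,\psi\rangle$. Hence there is $\kappa>0$ such that $\int_I|V(\lambda,0)|^2d\lambda\ge3\kappa$ for all large $L$.

Plancherel's theorem gives $\int|\partial_tV(\lambda,t)|^2d\lambda\le C/L$ for every $t$, so $\int D\le C/L$. Take $L=C\eta^{-2}$ with $C$ so large that the preceding lower bound holds and $\int D\le\kappa\eta^2$. Then some $\lambda\in I$ satisfies

$$|V(\lambda,0)|^2\ge\eta^{-2}D(\lambda)+\kappa/|I|.$$

For this $\lambda$, the Cauchy–Schwarz inequality gives

$$|V(\lambda,t)-V(\lambda,0)|^2\le D(\lambda)\big(|t|+|t|^3/3\big)\le\eta^2|V(\lambda,0)|^2(1+t^2)^2.$$

Put $q(b)=\pi(1+b^2)\phi(b/L)e^{-i\lambda b}/V(\lambda,0)$. Then $\mathbb E[q(b)g(t+b)]=e^{i\lambda t}V(\lambda,t)/V(\lambda,0)$ and $\mathbb E|q|^2\le CL^3$. ∎

Call $g$ *regular* if its total variation on intervals of length one is uniformly bounded. The sigmoidal, threshold, Gaussian, and sine functions are regular.

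*Lemma II.5:* Let $R\ge1$, $0<\delta\le1$, and $Q=R/\delta$.

a) For every activation function, $A_{\mathcal G}(CQ^{16})\le A_{\mathcal F}(R)+2\delta$.

b) If $g$ is regular, then $A_{\mathcal F}(CQ^9)\le A_{\mathcal G}(R)+2\delta$.

c) If $m=1$, then $A_{\mathcal S}(R)\le A_{\mathcal F}(R)$ and $A_{\mathcal F}(CQ^3)\le A_{\mathcal S}(R)+\delta$.

*Proof:* For $\lambda\ne0$, put $\lambda^*=\max\{|\lambda|,1/|\lambda|\}$. The law of $(\lambda\sigma_1,\lambda\sigma_2)$ has density at most $(\lambda^*)^2$ with respect to that of $(\sigma_1,\sigma_2)$. Regarding members of $\mathcal F(R)$ as functions on $\mathbf R^{d+m}$, a change of variables gives

$$\Phi\in\mathcal F(R)\ \Longrightarrow\ \Phi(\lambda\,\cdot)\in\mathcal F(\lambda^*R).\tag{7}$$

a) Let $\Phi\in\mathcal F(R)$, and take $\lambda,q$ from Lemma II.4. By (7) applied to $1/\lambda$, we can write $\Phi(\mathbf z)=\operatorname{Re}\mathbb E[u\,e^{i\lambda\mathbf w\cdot\mathbf z}]$, where $u$ does not depend on $b$ and $\mathbb E|u|^2\le CR^2$. For $T\ge1$, let $S$ be the event $|\sigma_1|,|\sigma_2|\le T$. Its complement has probability at most $2/T$. The function

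$$\Psi=\mathbb E\big[\operatorname{Re}\big(u\,1_S\,q(b)\big)\,g_\theta\big]$$

belongs to $\mathcal G(CR\eta^{-3})$. Given $\sigma_1,\sigma_2$ satisfying $S$, the variable $\mathbf w\cdot\mathbf z$ is centered Gaussian with variance at most $2T^2$. The Cauchy–Schwarz inequality therefore gives

$$|\Psi-\Phi|\le CR\,(T^{-1/2}+\eta T^2)\quad\text{on }X\times Y.$$

This is at most $\delta$ for suitable $T$ of order $Q^2$ and $\eta$ of order $Q^{-5}$. Now use (4).

b) Fix $\mathbf z\in X\times Y$ and put $\zeta=\mathbf w\cdot\mathbf z+b$. Given $\xi$, this is a Cauchy variable of scale $1+|\xi_1\cdot\mathbf x|+|\xi_2\cdot\mathbf y|$. Hence its density is at most $1/\pi$, and $\Pr(|\zeta|>T)\le2/T$.

Let $T,\Lambda\ge1$ and $g_T=g1_{[-T,T]}$. Regularity gives $|\hat g_T(\lambda)|\le CT\min\{1,1/|\lambda|\}$. Define the real function

$$\tilde g(t)=\frac1{2\pi}\int_{1/\Lambda\le|\lambda|\le\Lambda}\hat g_T(\lambda)e^{i\lambda t}\,d\lambda.$$

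By Plancherel's theorem, $\mathbb E|g(\zeta)-\tilde g(\zeta)|^2\le4/T+CT^2/\Lambda$. This is at most $Q^{-2}$ for suitable $T$ of order $Q^2$ and $\Lambda$ of order $Q^6$. Each $\Psi_u\in\mathcal G(R)$ is then within $\delta$ of $\Phi=\mathbb E[u\,\tilde g(\zeta)]$. Apply (7) at each frequency and integrate. By Minkowski's inequality, $\Phi\in\mathcal F(R')$ with

$$R'=R\int_{1/\Lambda\le|\lambda|\le\Lambda}|\hat g_T(\lambda)|\,\lambda^*\,d\lambda\le CRT\Lambda\le CQ^9.$$

Again use (4).

c) Conditioning on $\mathbf a$ shows that $\mathcal F(R)\subset\mathcal S(R)$, which gives the first inequality.

For the second, let $\Psi\in\mathcal S(R)$ and $\eta=1/(5Q)$. Let $\chi_j$ be the piecewise linear hat functions on the grid $\eta\mathbf Z$, put $t_j=\Pi(j\eta)$, and set

$$\Phi(\mathbf x,y)=\sum_j\chi_j(y)\Psi(\mathbf x,t_j),$$

summing over the at most $5/\eta$ hats that do not vanish on $Y$.

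The weight $c=\sigma_2\xi_2$ has density at least $C^{-1}(1+c^2)^{-1}$, as one sees by restricting to $1/2\le|\xi_2|\le2$. Fourier inversion therefore gives $\chi_j(y)=\mathbb E[v_j(c)e^{icy}]$, with

$$\mathbb E|v_j|^2\le C\int(\chi_j^2+\chi_j'^2)\le C/\eta.$$

Since $\mathbf a$ and $c$ are independent, $\Phi\in\mathcal F(CR\eta^{-3/2})\subset\mathcal F(CQ^3)$.

The expression in braces in (3) for $\Phi$ is a convex combination of terms $(f-y)^2-(f-y)\Psi(\mathbf x,t_j)$ with $|y-t_j|\le\eta$. Replacing $y$ by $t_j$ changes such a term by at most $(4+R)\eta\le\delta$. Thus $\Delta(\Phi)\le\Delta(\Psi)+\delta$. ∎

### B. Dimension-Free Approximation With Random Nodes

*Theorem II.1:* For every activation function, input distribution, target, initial state, precision $\tau\ge0$, and $R>0$, the network (2) satisfies

$$\mathbb E\|f-f_n\|^2\le A_{\mathcal G}(R)+\frac{R^2}n+R\sqrt m\,\tau.\tag{8}$$

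Conversely, if $\rho$ has no atoms and $\tau>0$, then

$$\sup_{f_0}\ \mathbb E\|f-f_n\|^2\ge\tfrac12A_{\mathcal G}\big(6\sqrt n/\tau\big).\tag{9}$$

*Proof:* a) Put $v_j=\mathbb E\|e_j\|^2-A_{\mathcal G}(R)-R\sqrt m\,\tau$. This sequence is nonincreasing by Lemma II.1, and we may assume $v_n>0$. By (5), $\mathbb E\gamma(f_j)\ge v_j/R+\sqrt m\,\tau$. Since $\theta_{j+1}$ is independent of $f_j$, Lemma II.1 and Jensen's inequality give, for $j<n$,

$$v_{j+1}\le v_j-\mathbb E\gamma(f_j)^2+m\tau^2\le v_j-v_j^2/R^2.$$

Hence $1/v_{j+1}\ge1/v_j+1/R^2$, and $v_n\le R^2/n$.

b) Let $R=6\sqrt n/\tau$ and $0<\alpha<A_{\mathcal G}(R)$. Lemma II.2 gives $F$ with $\|f-F\|^2>\alpha+R\gamma(F)$. In particular, $\gamma(F)\le4/R$. The probability that $|\Gamma_F(\theta_j)|\ge\tau$ for some $j\le n$ is at most $n\gamma(F)^2/\tau^2\le4/9$. Outside this event, the network started at $f_0=F$ gives zero weight to all $n$ nodes, and its squared error stays above $\alpha$. ∎

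*Theorem II.2:* Let $g$ be any activation function and $\rho$ any input distribution.

a) Suppose that a polynomial map $P$ of degree at most $k$ satisfies

$$(f(\mathbf x)-\mathbf y)\cdot P(\mathbf x,\mathbf y)\ge|f(\mathbf x)-\mathbf y|^2\tag{10}$$

for $\rho$-almost every $\mathbf x$ and all $\mathbf y\in Y$. Then

$$\mathbb E\|f-f_n\|^2\le\frac{C|P|^2}n.\tag{11}$$

b) For every target, $\|f-f_n\|\to0$ with probability one.

*Proof:* a) Take $\omega$ from Lemma II.3. Since $\omega\ge1$, (10) gives $\Delta(\omega P)=0$. Apply (8).

b) Let $h$ be any polynomial map of $\mathbf x$, and take $\Psi=2\omega\,(h(\mathbf x)-\mathbf y)$ from Lemma II.3. Write $\mathbf e=f(\mathbf x)-\mathbf y$ and $\mathbf r=h(\mathbf x)-f(\mathbf x)$. The expression in braces in (3) is

$$(1-2\omega)|\mathbf e|^2-2\omega\,\mathbf e\cdot\mathbf r\le-|\mathbf e|^2+4|\mathbf e||\mathbf r|\le4|\mathbf r|^2.$$

By (8), $\lim_n\mathbb E\|e_n\|^2\le4\|f-h\|^2$. Polynomials are dense in $L^2(\rho)$, so the limit is zero. Since $\|e_n\|$ is nonincreasing, it tends to zero almost surely. ∎

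*Remark 1:* The convergence theorem of [1] is not used. Its proof extracts a norm-convergent subsequence from a bounded sequence in $L^2$, which boundedness alone does not justify. With feedback no such step is needed, because the residual is the fixed function $f(\mathbf x)-\mathbf y$ of the inputs of the new node.

*Remark 2:* The order $1/n$ in (11) is optimal. Take $d=2n$ and $Y=[-1,1]$, and let $\rho$ be uniform on the standard basis. Let $f=\mathbf v\cdot\mathbf x$ with $\mathbf v$ uniform on the unit sphere, so that (10) holds for $P=\mathbf v\cdot\mathbf x-y$ and $|P|^2=2$. The network sees $\mathbf v$ only through $n$ adaptively chosen linear measurements. By rotation invariance, the unmeasured component of $\mathbf v$ is conditionally symmetric and has mean squared length at least $1/2$. The mean squared error is therefore at least $1/(4n)$.

### C. Characterization of the Efficiently Approximable Targets

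Consider a family of problems $(\rho,Y,f)$. Call a quantity *polynomial* if it is bounded, throughout the family, by one polynomial in $d$, $m$, and $1/\epsilon$.

*Theorem II.3:* Let $g$ be regular, and let the input distributions have no atoms. The following statements are equivalent.

1. For each $\epsilon>0$ there are polynomial $n$ and $1/\tau$ such that the network with precision $\tau$ has $\mathbb E\|f-f_n\|^2\le\epsilon$ from every initial state.
2. For each $\epsilon>0$ there is a polynomial $R$ with $A_{\mathcal F}(R)\le\epsilon$.

If $m=1$, they are also equivalent to the following.

3. For each $\epsilon>0$ there is a polynomial $R$ with $A_{\mathcal S}(R)\le\epsilon$.

Moreover, 2) or 3) implies 1) for every activation function and every input distribution, and it gives the same conclusion for the exact rule.

*Proof:* Assume 2). Lemma II.5a) gives a polynomial $R$ with $A_{\mathcal G}(R)\le\epsilon/3$. By (8), it suffices to take $n\ge3R^2/\epsilon$ and $\tau\le\epsilon/(3R\sqrt m)$. This uses neither regularity nor the absence of atoms.

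Assume 1), with accuracy $\epsilon/4$. Then $A_{\mathcal G}(6\sqrt n/\tau)\le\epsilon/2$ by (9), and Lemma II.5b) gives 2). Finally, Lemma II.5c) shows that 2) and 3) are equivalent. ∎

Conditions 2) and 3) do not involve $g$. Condition 3) asks, for each level $t$, for an average of random nodes $h_t(\mathbf x)$ with $(f-t)h_t\ge(f-t)^2$, up to the small defect in (3). Thus random nodes only have to *classify* the inputs by whether $f>t$. They need not reproduce the values of $f$.

*Corollary II.1:* Let $g$ and $\rho$ be arbitrary.

a) Let $M(\mathbf x,\mathbf y)$ be a polynomial map of degree at most $k$ with

$$(M(\mathbf x,\mathbf y)-M(\mathbf x,\mathbf y'))\cdot(\mathbf y-\mathbf y')\ge\mu|\mathbf y-\mathbf y'|^2$$

for some $\mu>0$ and all $\mathbf x\in X$, $\mathbf y,\mathbf y'\in Y$. Suppose $M(\mathbf x,f(\mathbf x))=0$, or more generally $M(\mathbf x,f(\mathbf x))\cdot(\mathbf y-f(\mathbf x))\ge0$ for all $\mathbf y\in Y$. Then

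$$\mathbb E\|f-f_n\|^2\le\frac{C|M|^2}{\mu^2n}.$$

b) Let $Y=[-1,1]$ and $f=\phi\circ h$, where $h$ is a polynomial of degree at most $k$ and $\phi:R\to Y$ is any nondecreasing 1-Lipschitz function. For $0<\epsilon\le1$, the mean squared error is at most $\epsilon$ once $n\ge C((1+|h|)/\epsilon)^{C_0}$, where $C_0$ is an absolute constant.

*Proof:* a) The map $P=-M/\mu$ satisfies (10).

b) Put $B=\sup_X|h(\mathbf x)|\le\sqrt{k+1}\,|h|$. If $t=\phi(s)$ for some $s\in[-B,B]$, let $p_t=h-s$. Otherwise $f-t$ has constant sign, and we let $p_t$ be twice that sign. In both cases $(f-t)p_t\ge(f-t)^2$ and $|p_t|\le C(1+|h|)$.

Apply Lemma II.3 to each $p_t$, with the activation $\cos$ and at $y=0$. The resulting functions $\omega(\mathbf x,0)p_t(\mathbf x)$ are the sections of a member of $\mathcal S(C(1+|h|))$ with zero defect. Now use Lemma II.5c), Lemma II.5a), and (8). ∎

Part a) includes quotients $p/q$ of polynomials with $q\ge\mu$, solutions of positive definite systems $\mathbf A(\mathbf x)\mathbf y=\mathbf b(\mathbf x)$ with polynomial entries, and minimizers over $Y$ of strongly convex polynomial objectives.

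It also includes targets of arbitrary depth. Let $\mathbf y_l=\max\{0,\mathbf W_l\mathbf y_{l-1}+\mathbf b_l\}$ for $l=1,\ldots,L$, where $\mathbf y_0=\mathbf x$ and $\mathbf W_2,\ldots,\mathbf W_L$ have spectral norm at most one. Let $f=(\mathbf y_1,\ldots,\mathbf y_L)$ list all the units, scaled to lie in $Y=\{\mathbf y\ge0:|\mathbf y|\le1\}$. As in monotone equilibrium networks [9], take $M_l=\mathbf y_l-\mathbf W_l\mathbf y_{l-1}-\mathbf b_l$. Since $\sum_{l\ge2}|\mathbf v_l||\mathbf v_{l-1}|\le\cos(\pi/(L+1))|\mathbf v|^2$, part a) applies with $\mu=2/(L+1)^2$. The algorithm is told neither the weights nor the order of the units.

*Remark 3:* Testing a residual against functions of both the input and the prediction is the idea behind defensive forecasting [10] and multicalibration [11], [12]. Lemma II.1 is the usual potential argument of the latter. Globus-Harris *et al.* [13] characterize, through a weak learning condition, when multicalibration implies optimal regression. Lemma II.2 follows the minimax pattern that relates weak learning to margins [14]. Unknown monotone links were learned by special-purpose algorithms in [15] and [16]. The contributions here are the class of implicit functions defined by (3), its attainment by untuned nodes at the optimal rate, and its independence of the activation function.

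## III. Incremental Algorithm With Output Feedback

On a training set, the integrals in (1) are replaced by averages.

**Algorithm 1**

The inputs are samples $(\mathbf x_i,\mathbf t_i)\in X\times Y$ for $i=1,\ldots,N$, an activation function $g$, and a number of nodes $n$.

Step 1) **Initialization:** Let $\mathbf y_i=\Pi(0)$ for all $i$, and let $\tau=1/\lceil\sqrt N\rceil$.

Step 2) **Learning step:** Repeat the following $n$ times.

a) Draw $(\mathbf a,\mathbf c,b)$ as in Definition II.1, and compute $h_i=g(\mathbf a\cdot\mathbf x_i+\mathbf c\cdot\mathbf y_i+b)$.

b) Compute, with precision $\tau$,

$$\beta=\frac{N^{-1}\sum_i(\mathbf t_i-\mathbf y_i)h_i}{N^{-1}\sum_ih_i^2}.$$

c) Store $(\mathbf a,\mathbf c,b,\beta)$, and replace each $\mathbf y_i$ by $\Pi(\mathbf y_i+\beta h_i)$.

The stored parameters define $f_n$ through (2). Training takes $O(nN(d+m))$ operations and $nN$ evaluations each of $g$ and $\Pi$.

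*Theorem III.1:* Let the $N\ge2$ samples be independent copies of a pair $(\mathbf x,\mathbf t)$ with $\mathbf x\sim\rho$, $\mathbf t\in Y$, and $\mathbb E[\mathbf t\mid\mathbf x]=f(\mathbf x)$. For every activation function and every $R\ge1$,

$$\mathbb E\|f-f_n\|^2\le A_{\mathcal G}(R)+\frac{R^2}n+CR\sqrt{\frac{mn\log N}N}.\tag{12}$$

*Proof:* Fix $\Psi\in\mathcal G(R)$. For $F:X\to Y$, put

$$\hat E(F)=\frac1N\sum_i\big(|\mathbf t_i-F(\mathbf x_i)|^2-|\mathbf t_i-f(\mathbf x_i)|^2\big),$$

$$\hat K(F)=\frac1N\sum_i(\mathbf t_i-F(\mathbf x_i))\cdot\Psi(\mathbf x_i,F(\mathbf x_i)).$$

For fixed $F$, the mean of $\hat E(F)$ is $\|f-F\|^2$, and the mean of $\hat K(F)$ is at least $\|f-F\|^2-\Delta(\Psi)$. The summands are bounded in absolute value by $4$ and $2R$, respectively.

Condition on $\theta_1,\ldots,\theta_n$. The possible output weights produce at most $(5/\tau)^{mn}$ functions. This set does not depend on the samples, and it contains $f_0,\ldots,f_n$ because weights may be zero. By Hoeffding's inequality and a union bound, the expected largest deviation of $\hat E$ or $\hat K$ from its mean over this set is at most

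$$\zeta=CR\sqrt{mn\log N/N}.$$

Let $\hat\gamma$ be the empirical version of $\gamma$, formed with the labels $\mathbf t_i$. The Cauchy–Schwarz inequality gives $\hat K\le R\hat\gamma$. Hence, for $j\le n$,

$$\mathbb E\hat E(f_j)\le\Delta(\Psi)+2\zeta+R\,\mathbb E\hat\gamma(f_j).$$

The proof of Lemma II.1 applies to the training error, because $\mathbf t_i\in Y$. It shows that $\hat E(f_j)$ is nonincreasing and that

$$\mathbb E\hat E(f_{j+1})\le\mathbb E\hat E(f_j)-\mathbb E\hat\gamma(f_j)^2+m\tau^2.$$

The recursion in the proof of Theorem II.1 now yields

$$\mathbb E\hat E(f_n)\le\Delta(\Psi)+2\zeta+R^2/n+R\sqrt m\,\tau.$$

Finally, $\mathbb E\|f-f_n\|^2\le\mathbb E\hat E(f_n)+\zeta$ and $\tau\le N^{-1/2}$. Take the infimum over $\Psi$. ∎

With $n=\lceil(N/m)^{1/3}\rceil$, the algorithm has no free parameter and is consistent for every distribution on $X\times Y$. It learns every family satisfying condition 2) or 3) of Theorem II.3 from polynomially many noisy samples.

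## IV. Performance Comparison With Tuned SLFNs

In this section the input dimension is $2d$, with $d\ge6$. Write $\sqrt2\,\mathbf x=(\mathbf u,\mathbf v)$ with $\mathbf u,\mathbf v\in\mathbf R^d$. Let $Y=[-1,1]$ and

$$f(\mathbf x)=\tfrac12\,\phi(\mathbf u\cdot\mathbf v),\qquad\phi(t)=\frac1{1+(25\,d\,t)^2}.\tag{13}$$

To show that the advantage does not come from clipping the output, we also consider a network $\tilde f_n=\sum_{j\le n}\beta_jg_j$ with a linear output. It is trained by (1) unchanged, and its $n$th node is $g(\mathbf a_n\cdot\mathbf x+c_n\Pi\tilde f_{n-1}(\mathbf x)+b_n)$.

*Theorem IV.1:* Let $f$ be given by (13).

a) For every activation function and every $\rho$, $\ \mathbb E\|f-f_n\|^2\le Cd^6/n$.

b) For every activation function, every $\rho$, and $n\ge d^6$,

$$\frac1n\sum_{j<n}\mathbb E\int|f-\tilde f_j|\,d\rho\le C(d^6/n)^{1/4}.$$

c) There are a distribution $\rho$ on the unit sphere and an absolute constant $C_1$ with the following property. For any vectors $\mathbf a_i$ and bounded Borel functions $\psi_i$, the network $h(\mathbf x)=\sum_i\psi_i(\mathbf a_i\cdot\mathbf x)$ satisfies

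$$\int|f-h|\,d\rho\ge\frac18-C_1e^{-3d/16}\sum_i\sup|\psi_i|.\tag{14}$$

*Proof:* a) The polynomial $P=\frac12-y\,(1+(25d\,\mathbf u\cdot\mathbf v)^2)$ has degree five, and $|P|^2=O(d^6)$. It equals $f-y$ times a factor that is at least one. Apply Theorem II.2.

b) By Lemma II.3, $\omega P\in\mathcal G(R)$ with $R=Cd^3$. Put $\tilde e_j=f-\tilde f_j$ and

$$\gamma_j^2=\mathbb E_\theta\Big(\int\tilde e_j\,g_\theta(\mathbf x,\Pi\tilde f_j)\,d\rho\Big)^2.$$

As in Lemma II.1, $\sum_j\mathbb E\gamma_j^2\le\|f\|^2\le1$. Since $|f|\le1/2$, the function $f-\Pi\tilde f_j$ has the sign of $\tilde e_j$ and absolute value at least $\min\{|\tilde e_j|,1/2\}$. Therefore

$$H_j:=\int\min\{\tilde e_j^2,|\tilde e_j|/2\}\,d\rho\le\int\tilde e_j\,(\omega P)(\mathbf x,\Pi\tilde f_j)\,d\rho\le R\gamma_j.$$

So $n^{-1}\sum_{j<n}\mathbb EH_j\le R/\sqrt n$. The claim follows from $\int|\tilde e_j|\,d\rho\le\sqrt{H_j}+2H_j$ and Jensen's inequality.

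c) For $|t|\le1/2$, let $\rho_t$ be the rotation-invariant law of two unit vectors $\mathbf u,\mathbf v$ with $\mathbf u\cdot\mathbf v=t$. We show that $\int h\,d\rho_t$ is close to a polynomial in $t$ of degree at most $d$, while $\phi$ is not.

c.1) Let $\mu$ be the law of one coordinate of a uniform unit vector in $\mathbf R^d$. Let $Q_k$ be its orthonormal polynomials, and put $L_k=Q_k/Q_k(1)$. We use two classical facts [17, Ch. 2]. First, the Funk–Hecke and addition formulas give, for unit vectors $\mathbf p,\mathbf q$,

$$\int Q_k(\mathbf p\cdot\mathbf u)\,Q_l(\mathbf q\cdot\mathbf v)\,d\rho_t=\delta_{kl}\,L_k(t)\,L_k(\mathbf p\cdot\mathbf q).\tag{15}$$

Second, Laplace's formula states that $L_k(t)=\mathbb E(t+is\sqrt{1-t^2})^k$, where $s$ has density $c_d(1-s^2)^{(d-4)/2}$ on $[-1,1]$ and $c_d\le\sqrt d$. In particular, $|L_k|\le1$ on $[-1,1]$.

For $|t|\le1/2$, we have $|t+is\sqrt{1-t^2}|\le1-\frac38(1-s^2)$. Summing a geometric series and splitting at $s^2=1/2$ gives

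$$\sum_{k>d}|L_k(t)|\le\frac83\,\mathbb E\frac{e^{-3d(1-s^2)/8}}{1-s^2}\le\frac{16}3e^{-3d/16}+\frac83\sqrt d\,2^{-(d-6)/2}\le C_1e^{-3d/16}.\tag{16}$$

c.2) By (16), the series $\sum_kL_k(t)L_k(\mathbf p\cdot\mathbf q)\,Q_k\otimes Q_k$ converges in $L^2(\mu\otimes\mu)$. By (15), the signed measure with this density has the same moments as the law of $(\mathbf p\cdot\mathbf u,\mathbf q\cdot\mathbf v)$ under $\rho_t$. Both are finite measures on $[-1,1]^2$, so they coincide.

Each node $\psi_i(\mathbf a_i\cdot\mathbf x)$ is a bounded function of one such pair, and its coefficient on $Q_k\otimes Q_k$ is at most $\sup|\psi_i|$ in absolute value. Hence there is a polynomial $p$ of degree at most $d$ such that

$$\Big|\int h\,d\rho_t-p(t)\Big|\le C_1e^{-3d/16}\sum_i\sup|\psi_i|\qquad(|t|\le1/2).\tag{17}$$

c.3) No polynomial $q$ of degree at most $d$ is within $1/4$ of $\phi$ throughout $[-1/2,1/2]$. Suppose one were, and put $t_0=2/(25d)$. Then

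$$q(0)-q(t_0)\ge\tfrac34-\big(\tfrac15+\tfrac14\big)=0.3.$$

On the other hand, Bernstein's inequality $|q'(t)|\le d\,\sup_{[-1/2,1/2]}|q|\,/\sqrt{1/4-t^2}$ gives $|q'|\le3d$ on $[0,t_0]$. So $q(0)-q(t_0)\le0.24$, a contradiction.

c.4) By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$ of total variation one that annihilates the polynomials of degree at most $d$ and has $\int\phi\,d\nu\ge1/4$. Let $\rho=\int\rho_t\,d|\nu|(t)$, which does not depend on $h$. Then

$$\int|f-h|\,d\rho\ge\int\Big(\frac{\phi(t)}2-\int h\,d\rho_t\Big)d\nu(t),$$

and (14) follows from (17). ∎

On the unit sphere an RBF node is a function of $\mathbf a\cdot\mathbf x$, so (14) covers both additive and RBF nodes. For large $d$, every SLFN with $\sum_i|\beta_i|\sup|g|\le e^{d/6}$ has error at least $1/10$ in $L^1(\rho)$, and hence in $L^2(\rho)$. This holds however many nodes it has and however they are tuned.

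*Remark 4:* The use of spherical harmonics for functions of $\mathbf u\cdot\mathbf v$ is due to Daniely [18]. Safran *et al.* [19] obtained an exponential depth separation at constant accuracy as a statement about representation. Safran and Lee [20] and Nichani *et al.* [21] gave separations in which the deeper network is found by gradient descent. They assume particular input distributions, and their superpolynomial lower bounds apply at accuracies that tend to zero with $d$. In Theorem IV.1 the gap is exponential at constant accuracy. The better network is found without tuning a single hidden node, and its guarantee holds for every activation function and every input distribution.

## V. Discussion and Conclusion

Freezing the output weights makes the current output available to later nodes. With this one connection, an incremental random network approximates a function efficiently whenever random nodes can express a suitable equation for it. This gives the rate $1/n$ for rational functions, solutions of linear systems and convex programs, and other equilibria. Some of these targets are out of reach of every tuned SLFN of subexponential total output weight.

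The results have three limitations. The converse (9) concerns finite precision and the worst initial state, so the exact rule started from a constant may succeed on further targets. The exponents in Lemma II.5 have not been optimized. The lower bound (14) restricts the total output weight.

If a node receives several earlier outputs, the upper bound (8) extends by the same argument, with $\Psi$ depending on all of them. It remains open whether such memory allows untuned nodes to discover intermediate features that do not appear among the outputs.

## References

[1] G.-B. Huang, L. Chen, and C.-K. Siew, "Universal approximation using incremental constructive feedforward networks with random hidden nodes," *IEEE Trans. Neural Netw.*, vol. 17, no. 4, pp. 879–892, 2006.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 930–945, 1993.

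[3] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," in *Proc. NeurIPS*, 2019.

[4] A. Rahimi and B. Recht, "Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning," in *Proc. NIPS*, 2008.

[5] S. E. Fahlman and C. Lebiere, "The cascade-correlation learning architecture," in *Advances in Neural Information Processing Systems 2*, 1990.

[6] E. Littmann and H. Ritter, "Learning and generalization in cascade network architectures," *Neural Comput.*, vol. 8, 1996.

[7] A. Didisheim, B. Kelly, and S. Malamud, "Deep regression ensembles," arXiv:2203.05417, 2022.

[8] N. Zozoulenko, T. Cass, and L. Gonon, "Random feature representation boosting," arXiv:2501.18283, 2025.

[9] E. Winston and J. Z. Kolter, "Monotone operator equilibrium networks," in *Proc. NeurIPS*, 2020.

[10] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

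[11] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[12] Z. Deng, C. Dwork, and L. Zhang, "HappyMap: A generalized multicalibration method," in *Proc. ITCS*, 2023.

[13] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell, "Multicalibration as boosting for regression," in *Proc. ICML*, 2023.

[14] Y. Freund and R. E. Schapire, "Game theory, on-line prediction and boosting," in *Proc. COLT*, 1996.

[15] A. Kalai, "Learning monotonic linear functions," in *Proc. COLT*, 2004.

[16] A. T. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," in *Proc. COLT*, 2009.

[17] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Berlin, Germany: Springer, 2012.

[18] A. Daniely, "Depth separation for neural networks," in *Proc. COLT*, 2017.

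[19] I. Safran, D. Reichman, and P. Valiant, "Depth separations in neural networks: Separating the dimension from the accuracy," arXiv preprint, 2024.

[20] I. Safran and J. D. Lee, "Optimization-based separations for neural networks," in *Proc. COLT*, 2022.

[21] E. Nichani, A. Damian, and J. D. Lee, "Provable guarantees for nonlinear feature learning in three-layer neural networks," in *Proc. NeurIPS*, 2023.
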